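\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exas}[thm]{Examples}
\newtheorem{notas}[thm]{Notations}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title{Optimistic Gradient Descent Ascent beyond Bilinear Games:\\ a General-Sum Loss for Nonparametric GANs on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Montbrun and Renault accelerated Optimistic Gradient Descent Ascent (OGDA) in bilinear games by rewriting one player's payoff with a Moore--Penrose inverse, and left the non-bilinear case open. We extend their construction to Generative Adversarial Networks, where it yields \emph{global convergence}. The data have an arbitrary smooth positive density on the torus. The generator is nonparametric and starts at finite relative entropy from the data. The discriminator keeps its payoff, and the generator's payoff is rewritten with the Moore--Penrose inverse of the Langevin operator of the data. For the Wasserstein loss and any smooth discriminator architecture, OGDA with a small constant step drives the discriminator's gradient to zero. If the discriminator has a linear output layer whose features separate probability measures, the last iterate of the generator converges weakly to the data distribution. No regularization, added noise or separation of time scales is needed. The result also allows weight decay, and we give an example with weight decay where zero-sum OGDA stays collapsed forever. The gradient bound extends to noise with summable variances, and to polynomially many particles over a finite horizon for a finite-dimensional discriminator. Near equilibrium, with finitely many orthonormal features and step $1/2$, every geometric ratio above $1/\sqrt2$ is attained, whatever the data.
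\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN, \cite{gan,wgan}) is trained by letting two players follow their gradients. The generator moves artificial samples, and the discriminator tries to tell them from real ones. Plain gradient steps spiral outwards even in the simplest instances. This led Daskalakis \emph{et al.} \cite{disz} to use Popov's optimistic correction \cite{popov}. For payoffs $g_1$ and $g_2$, the resulting algorithm (OGDA) is
\begin{equation}\label{ogda0}
\left\{\begin{aligned}
x_{t+1}&=x_t+2\eta\,\nabla_xg_1(x_t,y_t)-\eta\,\nabla_xg_1(x_{t-1},y_{t-1}),\\
y_{t+1}&=y_t+2\eta\,\nabla_yg_2(x_t,y_t)-\eta\,\nabla_yg_2(x_{t-1},y_{t-1}).
\end{aligned}\right.
\end{equation}

De Montbrun and Renault \cite{mr} determined the exact rate of (\ref{ogda0}) for $g_1=-g_2=x^TAy$. They also found that it pays to give up the zero-sum structure. If player 1 keeps the payoff $x^TAy$ and player 2 receives $-x^T(A^\dagger)^Ty$, where $A^\dagger$ is the Moore--Penrose inverse, then $y_t$ has the same limit, and the geometric ratio can be brought arbitrarily close to $1/\sqrt2$ for every $A$. They conclude with three open directions: this construction beyond bilinear games, the non-concave/non-convex games that come from GANs, and noisy payoffs.

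This paper addresses the three together. Linearize a GAN at its solution, apply the construction of \cite{mr} to the resulting bilinear game, and read the answer as a loss for the \emph{nonlinear} GAN. One would expect a local improvement only. However, the continuous-time dynamics of the Wasserstein GAN then conserves, exactly and everywhere, the quantity
\[
\KL(\text{generated distribution}\mid\text{data})+\tfrac12\|\text{discriminator's weights}\|^2 .
\]
It plays the part of $\|x\|^2+\|y\|^2$ in a bilinear zero-sum game. We prove that, after a correction of order $\eta$ in the loss, optimism dissipates it.

Throughout, the data have a smooth positive density on the torus and the generator is nonparametric. Section \ref{sec:zs} defines the games and shows that zero-sum OGDA can fail. Section \ref{sec:gs} constructs the general-sum game and contains the results.

Theorem \ref{thm:main} covers the Wasserstein loss with any smooth discriminator, concave in its weights or not. From any start with finite relative entropy, and for a small enough constant step, the squared norms of the discriminator's gradients are summable. Theorem \ref{thm:data} deduces that the generated distribution converges weakly to the data when the discriminator has a linear output layer with separating features. It also covers the original logistic loss with fixed separating features. Theorems \ref{thm:part} and \ref{thm:noise} treat finitely many particles over a finite horizon, and noise with summable variances. Theorem \ref{thm:local} recovers the ratio of \cite{mr} near equilibrium, for finitely many orthonormal features.

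Section \ref{sec:ill} gives examples and states the limitations, and section \ref{sec:ccl} concludes. All proofs are in the Appendix.

\medskip
\noindent\textbf{Other Related Works}:

Optimistic methods converge in bilinear zero-sum games \cite{disz,ls,mr} and in coherent problems \cite{mert}. In general they can have attractors with no stationary point \cite{hmc}. For GANs trained by simultaneous steps, the general convergence theorems that we know are local \cite{nk,mgn}, and the global ones concern special models such as \cite{gm}. Becker \emph{et al.} \cite{becker} found stable bad equilibria for kernel discriminators with weight decay, and Proposition \ref{pro:fail} is an example in their spirit. If the discriminator always best responds, a zero-sum kernel GAN becomes the MMD flow \cite{arbel}. For this flow on the torus, Chizat \emph{et al.} \cite{chizat} prove global convergence for the Coulomb kernel and local convergence for smoother Riesz kernels.

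Apart from \cite{mr}, the closest work is that of Chewi \emph{et al.} \cite{lawgd}. The derivative of relative entropy along a vector field is linear in the current distribution, a fact that underlies Stein variational methods \cite{svgd}. The idea of exploiting it by inverting the Langevin operator is due to \cite{lawgd}, where it gives exponential convergence of a continuous-time flow. In the language of games, that flow has a discriminator which ranges over all square-integrable functions and best responds at every instant. Here the discriminator has a prescribed architecture and takes one gradient step per round, and without regularization the continuous-time limit does not dissipate at all.

Similar Poisson equations appear in the Sobolev GAN \cite{sobolev}. Adding the square of a feedback variable to an entropy goes back to Nos\'e--Hoover thermostats \cite{hoover}. Entropy has been used to obtain polynomial particle bounds in \cite{bbg}, by an argument different from ours.

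\begin{notas}\rm
Functions on $\T^d=\R^d/(2\pi\mathbb Z)^d$ are identified with periodic functions on $\R^d$. We write $\mu(f)=\int f\,d\mu$. The relative entropy is $\KL$, and $W_1$ is the Wasserstein distance. The symbol $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ is a Hilbert norm. The Sobolev space of order $j$ on $\T^d$ is $\mathsf H^j$. A continuous map $\psi$ from $\T^d$ to a Hilbert space is \emph{separating} if $\mu\mapsto\mu(\psi)$ is injective on probability measures.
\end{notas}

\section{Zero-Sum Generative Games}\label{sec:zs}

\subsection{The games}

Player 1, the discriminator, chooses $x$ in a real Hilbert space $\X$. Player 2, the generator, is given a probability measure $\mu_0$ on $\T^d$. It chooses a map $G(z)=z+U(z)$, with $U\in L^2(\mu_0;\R^d)$. The payoffs are
\[
g_1(x,G)=\int k(x,G(z))\,d\mu_0(z),\qquad g_2(x,G)=\int h_x(G(z))\,d\mu_0(z),
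\]
where $k(x,\cdot)$ and $h_x$ are smooth functions on $\T^d$. The game is zero-sum when $h_x=-k(x,\cdot)$. If $\mu_0$ is uniform on $N$ points, the generator simply chooses the positions of $N$ particles.

\begin{defi}
OGDA with step $\eta>0$ starts from $x_{-1}=x_0$ and $G_{-1}=G_0=\mathrm{id}$, and is given for $t\ge0$ by
\begin{equation}\label{ogda}
\left\{\begin{aligned}
x_{t+1}&=x_t+2\eta m_t-\eta m_{t-1},& m_t&=\textstyle\int\nabla_xk(x_t,G_t(z))\,d\mu_0(z),\\
G_{t+1}&=G_t+2\eta v_t-\eta v_{t-1},& v_t&=(\nabla h_{x_t})\circ G_t .
\end{aligned}\right.
\end{equation}
We denote by $\mu_t$ the image of $\mu_0$ by $G_t$, a probability measure on $\T^d$.
\end{defi}

This is (\ref{ogda0}), with the generator's gradient taken in $L^2(\mu_0)$. Put
\[
f_x(y)=\langle x,\nabla_xk(x,y)\rangle .
\]
We make three assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item The data distribution is $\nu=e^{-V(y)}dy$, with $V\in C^\infty(\T^d)$.
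\item $k$ is $C^\infty$, and each of its derivatives is bounded on bounded subsets of $\X\times\T^d$.
\item $\nu(f_x)\le0$ for all $x$.
\end{enumerate}
Assumption (A3) says that against a perfect generator, the discriminator gains nothing by scaling up its weights.

\begin{exas}\label{exas}\rm
1) \emph{Wasserstein loss.} Let $k(x,y)=\nu(D_x)-D_x(y)$, where $(x,y)\mapsto D_x(y)$ is as smooth as in (A2). Any finite network with smooth activations qualifies. Here $\nu(f_x)=0$. As in \cite{mr}, no Lipschitz constraint is imposed on $D_x$.

2) \emph{Wasserstein loss with a linear output layer.} Let $x=(a,u)$, with $a$ in a Hilbert space and $u$ in a Euclidean space, possibly $\{0\}$. Let $D_x(y)=\langle a,\psi_u(y)\rangle$, with $(u,y)\mapsto\psi_u(y)$ smooth, and
\[
k(x,y)=\nu(D_x)-D_x(y)-\tfrac\gamma2\|a\|^2,\qquad\gamma\ge0 .
\]
Here $\nu(f_x)=-\gamma\|a\|^2$. The weight decay $\gamma$ may be zero.

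3) \emph{Logistic loss with fixed features.} Let $D_x=\langle x,\psi\rangle$ with $\psi$ smooth, and
\[
k(x,y)=-\nu\big(\log(1+e^{-D_x})\big)-\log\big(1+e^{D_x(y)}\big).
\]
Here $\nu(f_x)=-\nu\big(D_x\tanh(D_x/2)\big)\le0$.
\end{exas}

\subsection{Failure of OGDA in the zero-sum game}

Separating features are not enough for the zero-sum dynamics. Take $d=1$, $\X=\ell^2$, and Example 2) with $\gamma=1$ and
\begin{equation}\label{bad}
\nu=\frac{1-\frac12\cos y}{2\pi}\,dy,\qquad
\psi(y)=\Big(\cos2y-\cos y,\ (3^{-j}\cos jy,\ 3^{-j}\sin jy)_{j\ge1}\Big).
\end{equation}
These features contain every Fourier mode, so they are separating.

\begin{pro}\label{pro:fail}
In the game (\ref{bad}) there are $\delta_0,\eta_1>0$ with the following property. Let $0<\delta\le\delta_0$, $0<\eta\le\eta_1$ and $x_0=0$, and let $\mu_0$ be even with $\mu_0([-\delta,\delta])\ge1-\delta$. Then zero-sum OGDA satisfies $\mu_t([-\delta,\delta])\ge1-\delta$ for all $t$.
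\end{pro}

Thus the generator remains concentrated where the data are least likely, even if $\mu_0$ has a smooth positive density.

\section{General-Sum Generative Games}\label{sec:gs}

\subsection{The Moore--Penrose payoff}

The Langevin operator of the data is $L\phi=\Delta\phi-\nabla V\cdot\nabla\phi$. Define
\[
\Gamma_2(\phi)=|\nabla^2\phi|^2+\nabla\phi^T\,\nabla^2V\,\nabla\phi,\qquad Q(\phi)=|\nabla^2\phi|^2+|\nabla\phi|^2 .
\]
We use the following classical facts (see \cite{bgl}). For smooth $\phi$ and $\chi$,
\begin{equation}\label{ibp}
\nu(\nabla\phi\cdot\nabla\chi)=-\nu(\chi L\phi),\qquad \nu(\Gamma_2(\phi))=\nu\big((L\phi)^2\big).
\end{equation}
The kernel of $L$ consists of the constants, and $-L$ has a smallest positive eigenvalue $\lambda_1$. The Moore--Penrose inverse $L^\dagger$ sends $f$ to the solution of
\[
L\phi=f-\nu(f),\qquad\nu(\phi)=0 .
\]
By elliptic regularity, it is bounded from $\mathsf H^j$ to $\mathsf H^{j+2}$ for all $j\ge0$.

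Let $\kappa\ge0$ be the least number with $\nabla^2V\succeq-\kappa I$, and put $K=1+(1+\kappa)/\lambda_1$. From (\ref{ibp}) and the inequality $\nu(|\nabla\phi|^2)\le\nu((L\phi)^2)/\lambda_1$, we get
\begin{equation}\label{K}
\nu(Q(\phi))\le K\,\nu\big((L\phi)^2\big).
\end{equation}

\begin{defi}\label{def:h}
The Moore--Penrose game is the game in which player 1 keeps the payoff $g_1$, and $g_2$ is given by
\[
h_x=\phi_x-\eta\,L^\dagger q(\phi_x),\qquad\text{where}\quad\phi_x=L^\dagger f_x,\quad q(\phi)=\tfrac12\Gamma_2(\phi)-\tfrac1{4K}Q(\phi).
\]
\end{defi}

The main term $\phi_x$ comes from \cite[Section 3.4]{mr}. Consider the Wasserstein loss with $D=D_x$ linear in $x$, and displace a perfect generator along a vector field $v$. To first order,
\[
g_1=-\nu(\nabla D\cdot v)=\langle D,Av\rangle_{L^2(\nu)},\qquad Av=e^V\mathrm{div}(e^{-V}v).
\]
We have $A^T=-\nabla$ and $AA^T=-L$, so $A^\dagger=\nabla L^\dagger$. The payoff prescribed by \cite{mr} is therefore $-\langle A^\dagger D,v\rangle=\nu(\nabla\phi_x\cdot v)$. This is the first-order term of $\int\phi_x(G(z))\,d\mu_0(z)$.

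The following computation in continuous time explains why the choice works far from equilibrium. If the samples move with velocity $\nabla\phi_x$ and $\dot x=\nabla_xg_1$, then
\[
\frac d{dt}\KL(\mu|\nu)=-\mu(L\phi_x)=\nu(f_x)-\mu(f_x),\qquad\frac d{dt}\frac{\|x\|^2}2=\mu(f_x).
\]
The sum is $\nu(f_x)$, which vanishes for the Wasserstein loss.

In discrete time, a step of OGDA decreases the same energy by about $\frac{\eta^2}2\big(\|m_t\|^2+\mu_t(\Gamma_2(h_{x_t}))\big)$. Since $V$ is not convex, $\Gamma_2$ can be negative at some points, although its $\nu$-average is non-negative by (\ref{ibp}). The second term of $h_x$ replaces $\Gamma_2$ by its average, and keeps a small multiple of $Q$ to absorb the remainders.

\subsection{Convergence of OGDA}

For $E>0$ put $R=2+\sqrt{2E+6}$. Define also
\[
\sigma_x^2=\mathrm{Var}_\nu(f_x),\qquad r(x)=-\nu(f_x)+\tfrac\eta8\sigma_x^2\ \ge0 .
\]

\begin{thm}\label{thm:main}
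Assume (A1)--(A3) and let $E>0$. There is $\eta_0>0$, depending only on $\nu$, $k$ and $E$, such that the following holds. If $0<\eta\le\eta_0$ and
\[
\KL(\mu_0|\nu)+\tfrac12\|x_0\|^2\le E,
\]
then OGDA in the Moore--Penrose game has these properties.

1) For every $T\ge0$,
\begin{equation}\label{star}
\max_{t\le T}\|x_t\|\le R\qquad\text{and}\qquad\sum_{t=0}^T\Big(\frac{\eta^2}4\|m_t\|^2+\eta\,r(x_t)\Big)\le E+3 .
\end{equation}

2) As $t\to\infty$, $\ \nabla_xg_1(x_t,G_t)\to0$ and $\ \sup_Gg_2(x_t,G)-g_2(x_t,G_t)\to0$.
\end{thm}

\begin{thm}\label{thm:data}
Keep the assumptions of Theorem \ref{thm:main}, with $\eta_0$ decreased if necessary.

1) In Example 2), for every $T\ge0$,
\begin{equation}\label{mmd}
\sum_{t=0}^T\big\|\mu_t(\psi_{u_t})-\nu(\psi_{u_t})\big\|^2\le\frac{8(E+3)}{\eta^2}.
\end{equation}
If $\psi_u$ is separating for every $u$, then $\mu_t$ converges weakly to $\nu$.

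2) In Example 3), $\mu_t(\psi)\to\nu(\psi)$. If $\psi$ is separating, then $\mu_t$ converges weakly to $\nu$.
\end{thm}

\subsection{Comments on Theorems \ref{thm:main} and \ref{thm:data}}

\begin{enumerate}[label=\alph*),wide]
\item The limits hold along the whole sequence of iterates, with no averaging. Both players use the same constant step. The initial distribution may be far from $\nu$, and may give no mass to some of its modes.

\item By (\ref{star}), some $t\le4(E+3)/(\eta\varepsilon)^2$ satisfies $\|\nabla_xg_1(x_t,G_t)\|\le\varepsilon$. This is the order $\varepsilon^{-2}$ familiar from concave/convex games. It is obtained here without concavity in $x$ or convexity in $G$.

\item As in \cite{mr}, the generator is the player of interest, and the conclusions about it refer to the \emph{original} payoff $g_1$. In Example 1) they say that $\mu_t(\nabla_xD_{x_t})-\nu(\nabla_xD_{x_t})\to0$.

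\item The operator $L^\dagger$ depends on the data and not on the iterates. Up to a constant, $L^\dagger f$ minimizes $\nu\big(\frac12|\nabla\phi|^2+(f-\nu(f))\phi\big)$, an average over real data. The generator learns about its own distribution only through $x_t$. In particular $h_0=0$.
\end{enumerate}

\subsection{Extension to finitely many particles and to noisy gradients}

In the next theorem both players have finite-dimensional strategy spaces.

\begin{thm}\label{thm:part}
Assume (A1)--(A3), $\X=\R^n$ and $0<\eta\le\eta_0$. Let $p$ be a probability density with $\log(pe^V)+\frac12\|x_0\|^2\le E$. Let $\mu_0$ be the empirical measure of $N$ independent samples from $p$, and run OGDA in the Moore--Penrose game. There is $C$, depending only on $\nu$, $k$ and $E$, such that for each $T\ge1$, (\ref{star}) holds with probability at least $1-\exp(CT^2-N)$. In Example 2), so does (\ref{mmd}).
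\end{thm}

For fixed $\eta$, an iterate with $\|\nabla_xg_1\|\le\varepsilon$ is thus reached with high probability in $O(\varepsilon^{-2})$ steps, using $O(\varepsilon^{-4})$ particles.

\begin{thm}\label{thm:noise}
Under the assumptions of Theorem \ref{thm:main}, let player 1 use $m_t+\xi_t$ in place of $m_t$, with $\xi_{-1}=\xi_0$. Suppose that, given the past and whenever $\|x_t\|\le R$, the noise $\xi_t$ has mean zero and second moment at most $\tau_t^2$, where the $\tau_t$ are deterministic and $\sum_t\tau_t^2<\infty$. Then the conclusions of Theorems \ref{thm:main} and \ref{thm:data} hold with probability at least $1-C\eta^2\sum_t\tau_t^2$, where $C$ depends only on $\nu$, $k$ and $E$.
\end{thm}

This covers fresh mini-batches of sizes $b_t$ with $\sum1/b_t<\infty$. The generator never has to be stored as a function, since $G_t(z)$ can be computed at a new point $z$ from $x_0,\dots,x_{t-1}$.

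\subsection{Geometric ratio of convergence}

Near equilibrium, the acceleration of \cite{mr} survives in the nonlinear game. For $0<\eta\le1/2$, let
\[
\lambda_\eta=\sqrt{\tfrac12\big(1+\sqrt{1-4\eta^2}\big)},\qquad\text{so that }\lambda_{1/2}=1/\sqrt2 .
\]

\begin{thm}\label{thm:local}
Assume (A1). Let $k(x,y)=-\langle x,\psi(y)\rangle$, where $\psi:\T^d\to\R^n$ is smooth, $\nu(\psi)=0$ and $\nu(\psi\psi^T)=I_n$. Let $0<\eta\le1/2$ and $\lambda_\eta<\rho<1$. There are $\varepsilon,C>0$ such that, whenever $\|x_0\|+W_1(\mu_0,\nu)\le\varepsilon$, OGDA in the Moore--Penrose game satisfies
\[
\|x_t\|+\|m_t\|+\sup_z|G_t(z)-G_\infty(z)|\le C\rho^t\qquad\text{for all }t\ge0 .
\]
The limit $(0,G_\infty)$ is a Nash equilibrium of both the general-sum game and the zero-sum game.
\end{thm}

The ratio depends neither on the data nor on the features, and $\mu_0$ may be discrete. The value $1/\sqrt2$ is the best ratio of OGDA in bilinear zero-sum games \cite[Section 2.5]{mr}.

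\section{Illustration: Three Discriminators}\label{sec:ill}

\subsection{Examples}

\emph{A fixed kernel.} In the game (\ref{bad}), let $\delta$ be small and let $\mu_0$ have an even, smooth, positive density as in Proposition \ref{pro:fail}. For all small $\eta$, zero-sum OGDA stays collapsed. With the same discriminator, initialization and step, Theorem \ref{thm:data} gives $\mu_t\to\nu$ in the Moore--Penrose game.

\emph{A learned kernel.} In the spirit of \cite{mmdgan}, take $\psi_u(y)=\Psi(\cos y,\sin y,N_u(y))$. Here $N_u$ is a smooth network on $\T^d$, $\Psi$ is the feature map of the Gaussian kernel, and $\cos$ and $\sin$ act coordinatewise. The argument of $\Psi$ is injective in $y$ and the Gaussian kernel is characteristic, so every $\psi_u$ is separating. All layers are trained together, and $g_1$ is in general not concave in $x$. Theorem \ref{thm:data} still gives $\mu_t\to\nu$.

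\emph{Fourier features.} Let $\nu$ be uniform on the circle and $\psi=\sqrt2(\cos jy,\sin jy)_{1\le j\le J}$, with $J\ge2$. In the linearized zero-sum game, $AA^T$ has eigenvalues $1,4,\dots,J^2$. By \cite[Section 2]{mr}, no step size gives a ratio better than $1-O(J^{-2})$. The payoff $\phi_x$ divides the $j$-th Fourier coefficients of $D_x$ by $j^2$. Theorem \ref{thm:local} then gives any ratio above $1/\sqrt2$, for every $J$.

\subsection{Discussion and limitations}

The generator is a free map or a cloud of particles. Nothing is proved for a generator with shared weights. The data must have a smooth positive density on the torus, so an empirical distribution has to be smoothed first.

Like $A^\dagger$ in \cite{mr}, the operator $L^\dagger$ has a cost. Evaluating $h_x$ requires solving two Poisson equations for the data, which is expensive in high dimension. Our bounds count iterations and not this work. The threshold $\eta_0$ is not explicit, and it depends on the dimension and on the spectral gap $\lambda_1$.

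Globally, we prove weak convergence of $\mu_t$, with a rate for the best iterate only. We do not prove that $x_t$ or $G_t$ converges, except near equilibrium. For a general nonlinear discriminator, Theorem \ref{thm:main} gives first-order stationarity and not a best response.

\section{Conclusion}\label{sec:ccl}

In bilinear games, the Moore--Penrose payoff speeds up an algorithm that already converges. In the nonparametric GANs studied here, it also makes OGDA converge where the zero-sum version can fail. The reason is that the construction, although derived from a linearization, gives the nonlinear game a global energy. Two questions remain: whether generators with shared weights admit a payoff with the same property, and whether the Poisson equations can be solved by a third player learning at the same speed as the other two.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{pro:fail}}

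Let $w_*=\nu(\psi)-\psi(0)$. We have $\nu(\cos y)=-1/4$, and $\nu(\cos jy)=0$ for $j\ge2$. Hence
\[
\langle w_*,\psi''(0)\rangle\le-\frac34+\frac54\sum_{j\ge1}\frac{j^2}{9^j}=-\frac34+\frac54\cdot\frac{45}{256}<0 .
\]
So there are $\delta_0>0$ and a closed ball $\mathcal B$, with center $w_*$ and radius $\varepsilon>0$, such that $\langle w,\psi''(y)\rangle\le0$ for $w\in\mathcal B$ and $|y|\le\delta_0$. Let $\mathcal K$ be the convex hull of $\mathcal B\cup\{0\}$. For some $c\ge1$,
\[
-c\le D_x''(y)\le0\qquad\text{for }x\in\mathcal K,\ |y|\le\delta_0 .
\]
Put $\eta_1=1/(2c)$. Decrease $\delta_0$ so that, for $\delta\le\delta_0$, the inequality $\mu([-\delta,\delta])\ge1-\delta$ implies $\|\mu(\psi)-\psi(0)\|\le\varepsilon/3$.

By symmetry, every $\mu_t$ and every $D_{x_t}$ is even, so $D_{x_t}'(0)=0$. We prove by induction that $x_t\in\mathcal K$, and that $|G_t(z)|\le|z|$ for $|z|\le\delta$. Suppose this holds up to time $t$. The vectors $w_s=\nu(\psi)-\mu_s(\psi)$, $s\le t$, are then within $\varepsilon/3$ of $w_*$, so $2w_t-w_{t-1}\in\mathcal B$. Since $m_s=w_s-x_s$,
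\[
x_{t+1}=(1-2\eta)x_t+\eta x_{t-1}+\eta(2w_t-w_{t-1})\in\mathcal K .
\]
Fix $|z|\le\delta$ and put $y_s=G_s(z)$. For $s\le t$ we can write $\eta D'_{x_s}(y_s)=-a_sy_s$, with $a_s\in[0,1/2]$ and $a_{-1}=0$. Then $y_{s+1}=(1-2a_s)y_s+a_{s-1}y_{s-1}$, and therefore
\[
|y_{s+1}|+a_s|y_s|\le|y_s|+a_{s-1}|y_{s-1}| .
\]
Chaining these inequalities gives $|y_{t+1}|\le|z|$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $B_R$ be the closed ball of radius $R$ in $\X$. Until subsection \ref{app:local}, constants written $C$, $M$ or $O(\cdot)$, and the meaning of ``$\eta$ small'', depend only on $\nu$, $k$ and $E$. We always take $\eta\le1$.

\subsubsection{Estimates on the payoff}

Fix an integer $j>d/2$, so that $\mathsf H^j$ is an algebra and $\mathsf H^{j+2}\subset C^2(\T^d)$. By (A2), $x\mapsto f_x$ is bounded and Lipschitz from $B_R$ to every Sobolev space. The quadratic map $q$ is bounded and Lipschitz on bounded sets from $\mathsf H^{i+2}$ to $\mathsf H^i$, for all $i\ge j$. Hence $x\mapsto h_x$ is bounded and Lipschitz from $B_R$ to $C^3(\T^d)$, uniformly in $\eta$.

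We can therefore fix $M\ge1$ such that $\nabla_xk$, $\nabla h_x(y)$ and $\nabla^2h_x(y)$ are bounded by $M$ and $M$-Lipschitz in $(x,y)$ on $B_R\times\T^d$. We require $\eta M\le1/10$.

\begin{lemma}\label{lem:h}
For $\eta$ small and $x\in B_R$, we have $\|h_x\|_{C^2}\le C\sqrt{\sigma_x}$ and, at every point of $\T^d$,
\begin{equation}\label{slack}
Lh_x+\frac\eta2\Gamma_2(h_x)-f_x\ \ge\ r(x)+\frac\eta{16K}Q(h_x).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $x$. Put $\tilde f=f-\nu(f)$ and $\chi=L^\dagger q(\phi)$, so that $h=\phi-\eta\chi$. By elliptic regularity and interpolation,
\[
\|\phi\|_{\mathsf H^{j+2}}^2\le C\|\tilde f\|^2_{\mathsf H^j}\le C\|\tilde f\|_{L^2}\|\tilde f\|_{\mathsf H^{2j}}\le C\sigma .
\]
Consequently $\|\chi\|_{C^2}\le C\|q(\phi)\|_{\mathsf H^j}\le C\sigma$. Since $\sigma\le C$, this proves the first claim. It also gives $Q(\chi)\le C\sigma^2$ everywhere.

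As $Lh=f-\nu(f)-\eta q(\phi)+\eta\,\nu(q(\phi))$, the left side of (\ref{slack}) equals
\[
-\nu(f)+\eta\,\nu(q(\phi))+\frac\eta{4K}Q(\phi)+\frac\eta2\big(\Gamma_2(h)-\Gamma_2(\phi)\big).
\]
We have $\nu((L\phi)^2)=\sigma^2$, so (\ref{ibp}) and (\ref{K}) give $\nu(q(\phi))\ge\sigma^2/4$. At each point, $\Gamma_2$ is a quadratic form in the first two derivatives, so
\[
|\Gamma_2(h)-\Gamma_2(\phi)|\le C\eta\,\big(Q(\phi)+Q(\chi)\big).
\]
The left side of (\ref{slack}) is thus at least
\[
-\nu(f)+\Big(\frac\eta4-C\eta^2\Big)\sigma^2+\Big(\frac\eta{4K}-C\eta^2\Big)Q(\phi).
\]
For small $\eta$, the last coefficient is at least $\eta/(8K)$. We conclude with the inequality $Q(\phi)\ge\frac12Q(h)-\eta^2Q(\chi)$.
\end{proof}

\subsubsection{Motion of one particle}

Let $\mathbf x=(x_0,\dots,x_T)$ be \emph{any} sequence in $B_R$, and put $x_{-1}=x_0$. For $z\in\R^d$, define $y_{-1}=y_0=z$ and
\[
v_t=\nabla h_{x_t}(y_t),\qquad H_t=\nabla^2h_{x_t}(y_t),\qquad y_{t+1}=y_t+2\eta v_t-\eta v_{t-1}.
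\]
Write $Q_t=|v_t|^2+|H_t|^2$ and $\Gamma_{2,t}=\Gamma_2(h_{x_t})(y_t)$. Following Popov \cite{popov}, let $\hat y_t=y_{t+1}-\eta v_t$. Then $\hat y_0=z$, and for $t\ge1$,
\begin{equation}\label{popov}
\hat y_t=\hat y_{t-1}+\eta v_t,\qquad y_t=\hat y_{t-1}+\eta v_{t-1}.
\end{equation}
Let $J_t$ and $\hat J_t$ be the Jacobian matrices of $y_t$ and $\hat y_t$ with respect to $z$, the sequence $\mathbf x$ being held fixed. Given a probability density $p$ on $\T^d$, define on $\{p>0\}$
\[
\ell_t(z)=\log p(z)+V(\hat y_t)-\log\det\hat J_t .
\]

\begin{lemma}\label{lem:particle}
For $0\le t\le T$ we have $\det\hat J_t>0$ and $\int_{\{p>0\}}e^{-\ell_t}p\,dz\le1$. For $1\le t\le T$,
\begin{align}
\ell_t-\ell_{t-1}\le{}&-\eta\,Lh_{x_t}(y_t)-\frac{\eta^2}2\Gamma_{2,t-1}\notag\\
&+C\eta^2\big(|v_t-v_{t-1}|^2+|H_t-H_{t-1}|^2\big)+C\eta^3(Q_t+Q_{t-1}).\label{ell}
\end{align}
\end{lemma}

\begin{proof}
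Define $P_0=H_0$ and, for $t\ge1$,
\begin{equation}\label{riccati}
S_t=H_t(I+\eta P_{t-1}),\qquad P_t=S_t(I+\eta S_t)^{-1}.
\end{equation}
Since $\eta M\le1/10$, an induction shows that these matrices are well defined, with $|S_t|\le2|H_t|$ and $|P_t|\le2|H_t|$. From $S_t-H_t=\eta H_tP_{t-1}$ and $P_t-S_t=-\eta P_tS_t$, we get
\begin{equation}\label{close}
|S_t-H_t|+|P_t-H_t|\le C\eta|H_t| .
\end{equation}

We claim that $H_tJ_t=P_t\hat J_t$. This holds at $t=0$. If it holds at $t-1$, differentiating (\ref{popov}) gives $J_t=(I+\eta P_{t-1})\hat J_{t-1}$. Hence $H_tJ_t=S_t\hat J_{t-1}$ and
\[
\hat J_t=(I+\eta S_t)\hat J_{t-1},
\]
which gives the claim at $t$. As $\eta|S_t|\le1/5$, we obtain $\det\hat J_t>0$.

The map $z\mapsto\hat y_t-z$ is periodic, so $\hat y_t$ induces a map of degree one from $\T^d$ to itself. Therefore
\[
\int_{\{p>0\}}e^{-\ell_t}p\,dz\le\int_{\T^d}e^{-V(\hat y_t)}\det\hat J_t\,dz=1 .
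\]

We turn to (\ref{ell}). We have $\log\det(I+\eta S_t)=\eta\tr S_t-\frac{\eta^2}2\tr(S_t^2)+O(\eta^3|S_t|^3)$. By (\ref{riccati}), (\ref{close}) and the symmetry of the matrices $H_t$,
\begin{align*}
\log\det(I+\eta S_t)&=\eta\tr H_t+\eta^2\tr(H_tH_{t-1})-\tfrac{\eta^2}2|H_t|^2+O\big(\eta^3(Q_t+Q_{t-1})\big)\\
&=\eta\tr H_t+\tfrac{\eta^2}2|H_{t-1}|^2-\tfrac{\eta^2}2|H_t-H_{t-1}|^2+O\big(\eta^3(Q_t+Q_{t-1})\big).
\end{align*}
Next, expand $V$ around $y_t$, at the two points $\hat y_t=y_t+\eta(v_t-v_{t-1})$ and $\hat y_{t-1}=y_t-\eta v_{t-1}$. The segment $[\hat y_{t-1},y_t]$ lies within $C\eta$ of $y_{t-1}$, and $\nabla^2V$ is bounded and Lipschitz. Hence
\begin{align*}
V(\hat y_t)-V(\hat y_{t-1})\le{}&\eta\nabla V(y_t)\cdot v_t-\tfrac{\eta^2}2v_{t-1}^T\nabla^2V(y_{t-1})v_{t-1}\\
&+C\eta^2|v_t-v_{t-1}|^2+C\eta^3|v_{t-1}|^2 .
\end{align*}
Subtracting the expansion of the determinant from this inequality gives (\ref{ell}).
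\end{proof}

\subsubsection{The energy inequality}

The next statement is deterministic, and serves for Theorems \ref{thm:main}, \ref{thm:part} and \ref{thm:noise}. Let $\mu_0$ be any probability measure on $\{p>0\}$ for which $\ell_0=\log(pe^V)$ is integrable. It need not have density $p$.

Run (\ref{ogda}), with player 1 using $\tilde m_t=m_t+\xi_t$ for arbitrary vectors $\xi_t$, where $\xi_{-1}=\xi_0$. The functions $\ell_t$ are built from the resulting sequence $(x_t)$, so that $y_t=G_t(z)$. Each $\ell_t-\ell_0$ is bounded. Put $\hat x_t=x_{t+1}-\eta\tilde m_t$, so that $\hat x_0=x_0$, and
\[
\mathcal E_t=\mu_0(\ell_t)+\tfrac12\|\hat x_t\|^2 .
\]

\begin{lemma}\label{lem:energy}
There is $C_0\ge1$ such that, if $\eta$ is small and $x_0,\dots,x_T\in B_R$,
\[
\mathcal E_T+\sum_{t=0}^T\Big(\frac{\eta^2}4\|m_t\|^2+\eta\,r(x_t)\Big)\le\mathcal E_0+1+\mathcal N_T,
\]
where $\mathcal N_T=\eta\sum_{t=1}^T\langle x_t,\xi_t\rangle+C_0\eta^2\sum_{t=0}^T\|\xi_t\|^2$.
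\end{lemma}

\begin{proof}
Let $1\le t\le T$. Since $\hat x_t=x_t+\eta(\tilde m_t-\tilde m_{t-1})$ and $\hat x_{t-1}=x_t-\eta\tilde m_{t-1}$,
\begin{equation}\label{xx}
\tfrac12\|\hat x_t\|^2-\tfrac12\|\hat x_{t-1}\|^2=\eta\langle x_t,\tilde m_t\rangle-\tfrac{\eta^2}2\|\tilde m_{t-1}\|^2+\tfrac{\eta^2}2\|\tilde m_t-\tilde m_{t-1}\|^2 .
\end{equation}
Here $\langle x_t,m_t\rangle=\mu_0(f_{x_t}(y_t))$ and $\|\tilde m_{t-1}\|^2\ge\frac34\|m_{t-1}\|^2-3\|\xi_{t-1}\|^2$.

Put $d_s=\|m_s\|^2+\mu_0(Q_s)$, so that $d_{-1}=d_0$, and $\zeta_t=\|\xi_t\|^2+\|\xi_{t-1}\|^2+\|\xi_{t-2}\|^2$. The Lipschitz bounds and the update rule give
\begin{align*}
&\|m_t-m_{t-1}\|^2+\mu_0\big(|v_t-v_{t-1}|^2+|H_t-H_{t-1}|^2\big)\\
&\qquad\le C\big(\|x_t-x_{t-1}\|^2+\mu_0(|y_t-y_{t-1}|^2)\big)\le C\eta^2(d_{t-1}+d_{t-2}+\zeta_t).
\end{align*}
Integrate (\ref{ell}) against $\mu_0$, add (\ref{xx}), and apply (\ref{slack}) at $(x_t,y_t)$. We obtain
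\begin{align*}
\mathcal E_t-\mathcal E_{t-1}\le{}&-\eta\,r(x_t)-\frac{\eta^2}{16K}\mu_0(Q_t)-\frac{3\eta^2}8\|m_{t-1}\|^2+\frac{\eta^2}2\mu_0(\Gamma_{2,t}-\Gamma_{2,t-1})\\
&+C\eta^3(d_t+d_{t-1}+d_{t-2})+\eta\langle x_t,\xi_t\rangle+C\eta^2\zeta_t .
\end{align*}
Sum over $1\le t\le T$. The terms in $\Gamma_2$ telescope. The quantities $\Gamma_{2,t}$, $Q_t$, $\|m_t\|$ and $r(x_t)$ are bounded by $C$, so the boundary terms cost $O(\eta)$. Hence, for a suitable $C_0$,
\[
\mathcal E_T-\mathcal E_0\le-\sum_{t=0}^T\Big(\eta\,r(x_t)+\frac{\eta^2}{16K}\mu_0(Q_t)+\frac{3\eta^2}8\|m_t\|^2-C\eta^3d_t\Big)+C\eta+\mathcal N_T .
\]
It remains to take $\eta$ so small that $C\eta\le\min\{1/8,1/(16K)\}$.
\end{proof}

\begin{lemma}\label{lem:boot}
Let $\eta$ be small and $\mathcal E_0\le E$. Suppose that $x_0,\dots,x_T\in B_R$, that $\mathcal N_T-\mu_0(\ell_T)\le2$, and that $\eta\|\xi_T\|\le1$. Then (\ref{star}) holds at $T$, and $x_{T+1}\in B_R$.
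\end{lemma}

\begin{proof}
By Lemma \ref{lem:energy}, $\frac12\|\hat x_T\|^2$ and the sum in (\ref{star}) add up to at most $E+3$. Both are non-negative. So (\ref{star}) holds, and
\[
\|x_{T+1}\|\le\|\hat x_T\|+\eta\|m_T\|+\eta\|\xi_T\|\le\sqrt{2E+6}+2=R .\qedhere
\]
\end{proof}

\subsubsection{End of the proof}

Let $p$ be the density of $\mu_0$, and take $\xi_t=0$. Then $\mathcal E_0=\KL(\mu_0|\nu)+\frac12\|x_0\|^2\le E$, and $x_0\in B_R$. If $x_0,\dots,x_T\in B_R$, Jensen's inequality and Lemma \ref{lem:particle} give
\begin{equation}\label{jensen}
\mu_0(\ell_T)\ge-\log\mu_0(e^{-\ell_T})\ge0 .
\end{equation}
Part 1) follows from Lemma \ref{lem:boot} by induction on $T$.

Part 1) implies $m_t\to0$ and $r(x_t)\to0$. By (A3), $\sigma_{x_t}\to0$. Lemma \ref{lem:h} then gives
\[
0\le\sup_Gg_2(x_t,G)-g_2(x_t,G_t)\le2\|h_{x_t}\|_\infty\to0 .\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:data}}

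The proof uses only (\ref{star}).

1) Let $w_t=\nu(\psi_{u_t})-\mu_t(\psi_{u_t})$. The $a$-component of $m_t$ is $w_t-\gamma a_t$, and $r(x_t)\ge\gamma\|a_t\|^2$. If $\eta\gamma\le4$,
\[
\frac{\eta^2}8\|w_t\|^2\le\frac{\eta^2}4\|m_t\|^2+\frac{\eta^2\gamma^2}4\|a_t\|^2\le\frac{\eta^2}4\|m_t\|^2+\eta\,r(x_t).
\]
This proves (\ref{mmd}), so $w_t\to0$.

Let $\mu$ be a weak limit point of $(\mu_t)$. Since $(u_t)$ is bounded in a Euclidean space, there is a subsequence along which $\mu_t\to\mu$ and $u_t\to u$. Along it, $\psi_{u_t}\to\psi_u$ uniformly, so $\mu(\psi_u)=\nu(\psi_u)$. If $\psi_u$ is separating, then $\mu=\nu$. Probability measures on $\T^d$ form a weakly compact set, so $\mu_t\to\nu$.

2) Since $r(x_t)\to0$, we have $\nu\big(D_{x_t}\tanh(D_{x_t}/2)\big)\to0$. The functions $D_{x_t}$ are uniformly bounded and uniformly Lipschitz, and $\nu$ has full support. By the Arzel\`a--Ascoli theorem, $D_{x_t}\to0$ uniformly. Therefore
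\[
m_t=\nu\Big(\frac{\psi}{1+e^{D_{x_t}}}\Big)-\mu_t\Big(\frac{\psi}{1+e^{-D_{x_t}}}\Big)=\tfrac12\big(\nu(\psi)-\mu_t(\psi)\big)+o(1).
\]
As $m_t\to0$, we get $\mu_t(\psi)\to\nu(\psi)$, and we conclude as in 1). \qed

\subsection{Proof of Theorem \ref{thm:part}}

Let $z_1,\dots,z_N$ be the samples. Almost surely $\mathcal E_0\le E$. We can no longer use (\ref{jensen}), because $\mu_0$ is discrete and $(x_t)$ depends on the samples. We bound $\mu_0(\ell_t)$ from below for all sequences $\mathbf x\in B_R^{T+1}$ at once, writing $\ell_t^{\mathbf x}$ to show the dependence.

Let two sequences $\mathbf x$, $\mathbf x'$ satisfy $\max_t\|x_t-x_t'\|\le\delta$. Fix $z$, and put
\[
e_t=|y_t-y_t'|+|y_{t+1}-y_{t+1}'|+|P_t-P_t'| .
\]
The update of $y_t$ is Lipschitz, and so is (\ref{riccati}) in the range $|H_t|\le M$, $|P_{t-1}|\le2M$. Hence $e_0\le C\delta$ and $e_t\le C(e_{t-1}+\delta)$. Since
\[
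\ell_t=\log p+V(\hat y_t)-\sum_{s=1}^t\log\det(I+\eta S_s),
\]
there is $C_1\ge2$ such that $|\ell_t^{\mathbf x}(z)-\ell_t^{\mathbf x'}(z)|\le C_1^T\delta$ for all $z$ and all $t\le T$.

Take $\delta=C_1^{-T}$. The set $B_R^{T+1}$ has a $\delta$-net with at most $(1+2RC_1^T)^{n(T+1)}$ elements. For a fixed $\mathbf x'$ in the net and a fixed $t$, Markov's inequality, independence and Lemma \ref{lem:particle} give
\[
\mathbb P\Big(\sum_{i=1}^N\ell_t^{\mathbf x'}(z_i)\le-N\Big)\le e^{-N}\Big(\int_{\{p>0\}}e^{-\ell_t^{\mathbf x'}}p\,dz\Big)^N\le e^{-N}.
\]
Take a union bound over the net and over $t\le T$. With probability at least $1-\exp(CT^2-N)$, we have $\mu_0(\ell_t^{\mathbf x})\ge-2$ for every $\mathbf x\in B_R^{T+1}$ and every $t\le T$.

The function $\ell_t^{\mathbf x}$ depends only on $x_0,\dots,x_t$. On this event, Lemma \ref{lem:boot} with $\xi_t=0$ therefore applies successively at times $0,\dots,T$, and gives (\ref{star}). Inequality (\ref{mmd}) follows from (\ref{star}) as before. \qed

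\subsection{Proof of Theorem \ref{thm:noise}}

Let $\xi_t'=\xi_t\mathbf 1_{\{\|x_t\|\le R\}}$ and $\tau^2=\sum_t\tau_t^2$. The process $\eta\sum_{t=1}^T\langle x_t,\xi'_t\rangle$ is a martingale, with second moment at most $\eta^2R^2\tau^2$. By Doob's maximal inequality and Markov's inequality, the event
\[
\sup_T\ \eta\sum_{t=1}^T\langle x_t,\xi_t'\rangle\le1\qquad\text{and}\qquad C_0\eta^2\sum_{t\ge0}\|\xi_t'\|^2\le1
\]
has probability at least $1-(R^2+C_0)\eta^2\tau^2$.

On this event, suppose that $x_0,\dots,x_T\in B_R$. Then $\xi_t=\xi_t'$ for $t\le T$, so $\mathcal N_T\le2$ and $\eta\|\xi_T\|\le1$. Inequality (\ref{jensen}) holds for every sequence in $B_R$, hence for the realized one. Lemma \ref{lem:boot} and induction give (\ref{star}) for all $T$. The other conclusions were deduced from (\ref{star}) alone. \qed

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

Constants now depend on $\nu$, $\psi$, $\eta$ and $\rho$. Let $\Phi=-L^\dagger\psi$, taken coordinatewise, and let $\partial\Phi$ and $\partial\psi$ be the Jacobian matrices. Then $m_t=-\mu_t(\psi)$ and $\nabla h_x=(\partial\Phi)^Tx+O(\|x\|^2)$. The matrix-valued function $F=\partial\psi\,(\partial\Phi)^T$ satisfies, by (\ref{ibp}),
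\[
\nu(F_{il})=\nu(\nabla\psi_i\cdot\nabla\Phi_l)=-\nu(\psi_iL\Phi_l)=\nu(\psi_i\psi_l).
\]
Thus $\nu(F)=I_n$.

Put $Z_t=(x_t,m_t,x_{t-1},m_{t-1})$ and $\beta_t=W_1(\mu_0,\nu)+\sum_{s=0}^t|Z_s|$. Suppose $\beta_t\le1$. For $s\le t$ we have $\sup_z|G_{s+1}-G_s|\le C|Z_s|$. It follows that $W_1(\mu_t,\nu)\le C\beta_t$ and that, uniformly in $z$,
\[
G_{t+1}-G_t=\eta\,\partial\Phi(G_t)^T(2x_t-x_{t-1})+O(\beta_t|Z_t|).
\]
A Taylor expansion of $\psi$, together with $\mu_t(F)=I_n+O(\beta_t)$, gives
\[
m_{t+1}=m_t-2\eta x_t+\eta x_{t-1}+O(\beta_t|Z_t|).
\]
Hence $Z_{t+1}=\Lambda Z_t+O(\beta_t|Z_t|)$, where $\Lambda$ is the matrix of OGDA for the zero-sum bilinear game with $A=I_n$. Its eigenvalues are $\frac12\big(1\pm\sqrt{1-4\eta^2}\pm2i\eta\big)$ (see \cite[Appendix A.1]{mr}), so its spectral radius is $\lambda_\eta$.

Choose a norm $|\cdot|_*$ in which $\Lambda$ has operator norm less than $\rho$. There is $\beta\in(0,1]$ such that $\beta_t\le\beta$ implies $|Z_{t+1}|_*\le\rho|Z_t|_*$. Since $\nu(\psi)=0$, we have $|Z_0|\le C\varepsilon$. For small $\varepsilon$, an induction then gives $\beta_t\le C\varepsilon/(1-\rho)\le\beta$ and $|Z_t|\le C\varepsilon\rho^t$ for all $t$.

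Summing the increments, $G_t$ converges uniformly, with ratio $\rho$, to a map $G_\infty$ such that $\int\psi(G_\infty)\,d\mu_0=0$. So $g_1(\cdot,G_\infty)=0$. Also $g_1(0,\cdot)=g_2(0,\cdot)=0$. Therefore $(0,G_\infty)$ is a Nash equilibrium of both games. \qed

\end{document}
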